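\documentclass[11pt]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bes}[1]{\dot B^{#1}_{\infty,\infty}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\begin{document}

\title[Endpoint regularity and sharp PINN error estimates]{Endpoint regularity and sharp error estimates in physics-informed neural networks for the Kuramoto-Sivashinsky equation}
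\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the vector Kuramoto-Sivashinsky equation on the $2$-D and $3$-D torus, with no curl-free assumption. Rahman and Verma proved a regularity criterion in $L^{8/5}_t\Bes{-1/2}$. They also bounded the $L^2$-error of a physics-informed neural network (PINN) by the square root of its generalization error $E_G$, with constants depending on the network. We extend their criterion to the whole scale-invariant range $\Bes{-s}$, $0<s<3$, and, under a smallness or continuity condition, to the critical space $\Bes{-3}$. We then prove that the PINN error is $O(E_G)$ in $L^2_tH^{1/2}_x$, with a constant independent of the network. The rate and the Sobolev index are optimal. In $2$-D the only hypothesis on the network is that $E_G$ is small. In $3$-D we require $E_G^2\log(e+J)$ to be small, where $J$ is the $H^1$-norm of the periodicity defect. The power of this logarithm cannot be lowered. In particular, for every strong solution in $3$-D there are tanh networks whose generalization error tends to zero while their error does not.
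\end{abstract}

\maketitle

\section{Introduction}

\subsection{Kuramoto-Sivashinsky Equation}
The Kuramoto-Sivashinsky equation models unstable flame fronts and reaction-diffusion waves \cite{KT,Si}. On $\T^d=\R^d/(2\pi\Z^d)$, with $d\in\{2,3\}$ and $\lambda>0$, its vector form is
\begin{equation}\label{KSE}
\partial_tu+(u\cdot\nabla)u+\lambda\Delta u+\Delta^2u=0,\qquad u(0)=u_0 .
\end{equation}
Here $u_0:\T^d\to\R^d$ is an arbitrary vector field. In general there is no scalar potential, the nonlinearity is not a divergence, and the mean of $u$ is not conserved. For $\lambda=0$ the equation is invariant under
\begin{equation}\label{scaling}
u(x,t)\mapsto\beta^3u(\beta x,\beta^4t),
\end{equation}
and the spaces $L^{4/(3-s)}_t\Bes{-s}$ have the same invariance. This family ends at $L^\infty_t\Bes{-3}$.

Larios, Rahman and Yamazaki \cite{LRY} proved Prodi-Serrin criteria for \eqref{KSE} in terms of $u$, of $d-1$ components of $u$, and of $\nabla\cdot u$. Their criteria for $u$ have time exponent at most $4$, which corresponds to $s\le2$. For curl-free fields in $2$-D, Larios and Martinez \cite{LM} reached the spaces $H^{-\alpha}$, $\alpha<2$. Rahman and Verma \cite[Theorem 3.1]{RV} treated $\Bes{-s}$ for $s=\frac12$, and singled out $\Bes{-3}$ as difficult because $\nabla\cdot u\ne0$.

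Theorem \ref{thm:end} covers all $0<s<3$ with a logarithmic gain. It also covers $s=3$ under a smallness or continuity condition. For the Navier-Stokes equations, statements of these types are due to Kozono and Shimada \cite{KS}, Montgomery-Smith \cite{Mo}, and Cheskidov and Shvydkoy \cite{CS}. Our proof combines Galilean invariance with a local theory in $L^\infty$ in the manner of Leray \cite{Le}.

\subsection{Physics-Informed Neural Networks}
A PINN \cite{RPK} is a network $v$ trained to make the residuals of the equation, the initial condition and the boundary conditions small in $L^2$. The combined norm of these residuals is the generalization error $E_G(v)$. Following the energy method of \cite{DJM,MM}, Rahman and Verma \cite[Theorem 3.13]{RV} obtained for \eqref{KSE} an estimate of the form
\begin{equation}\label{old}
\|v-u\|_{L^2_{x,t}}\le C\big(\|u\|_{C^4},\|v\|_{C^4}\big)\,E_G(v)^{1/2},
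\end{equation}
in which the constant is exponential in $\|v-u\|_{L^\infty}^2$. Their Question Q2 asks for an error of order $E_G$. The bound \eqref{old} does not have this order. Since the loss does not control $\|v\|_{C^4}$, it also leaves open whether $E_G\to0$ forces convergence.

For linear equations, bounds of order $E_G$ with constants independent of the network are known, and $H^{1/2}$ is the best norm for the Poisson problem with an $L^2$ boundary penalty \cite{MZ,ZMM}. Failures of the $L^2$ loss, by mechanisms different from ours, are known for Hamilton-Jacobi-Bellman equations \cite{WLHW} and for the BGK model \cite{KSCL}. For \eqref{KSE} there are two obstacles.
\begin{enumerate}
\item \textbf{(Difficulty 1)} A periodicity defect that is small in $L^2$ produces an error with only half a derivative. This is borderline for defining the nonconservative product $(v\cdot\nabla)v$.
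\item \textbf{(Difficulty 2)} Under \eqref{scaling}, the squared $L^2$-norm of that defect is multiplied by $\beta^{3-d}$. The loss is therefore exactly critical in $3$-D.
\end{enumerate}
We handle both with anisotropic space-time Fourier norms. Theorem \ref{thm:main} shows that
\[
\|v-u\|_{L^2_tH^{1/2}_x}\le C(u)\,E_G(v),
\]
provided that $E_G$ is small ($d=2$) or that $E_G^2\log(e+J)$ is small ($d=3$). Here $J\le C\|v\|_{C^1}$. Theorem \ref{thm:fail} shows that in $3$-D the logarithm is necessary for every solution $u$. Thus Question Q2, read uniformly over networks, has a positive answer in $2$-D and a negative answer in $3$-D.

\subsection{Plan for the Paper}
Section \ref{sec:pre} fixes notation and proves the auxiliary estimates. Section \ref{sec:main} contains the regularity criteria, the error estimates and their sharpness. Section \ref{sec:app} is an appendix on local existence and two classical results.

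\section{Preliminaries}\label{sec:pre}

\subsection{Notations and Spaces}
Let $D=(0,2\pi)^d$, $\Omega=D\times(0,T)$, $\Gamma=(0,2\pi)^{d-1}$ and $\Sigma=\Gamma\times(0,T)$. Functions on $D$ need not be periodic, and their derivatives are always taken inside $D$. We write
\[
\hat f(k)=\int_Df(x)e^{-ik\cdot x}\,dx\quad(k\in\Z^d),\qquad [f]_j=f|_{x_j=2\pi}-f|_{x_j=0}.
\]
The jump $[f]_j$ is a function on $\Gamma$. Its Fourier coefficients depend on $k_j'$, the vector $k$ with its $j$-th entry removed. Integration by parts gives
\begin{equation}\label{ibp}
\widehat{\partial_jf}=ik_j\hat f+\widehat{[f]_j}.
\end{equation}
Put $\omega_k=|k|^4-\lambda|k|^2$, so that $\omega_k\ge\frac12|k|^4-\frac12\lambda^2$. Iterating \eqref{ibp}, we obtain for $f\in H^4(D)$
\begin{equation}\label{green}
(\Delta^2f+\lambda\Delta f)^{\wedge}=\omega_k\hat f-\sum_{j=1}^d\Big((|k|^2-\lambda)\big(ik_j\widehat{[f]_j}+\widehat{[\partial_jf]_j}\big)-ik_j\widehat{[\Delta f]_j}-\widehat{[\partial_j\Delta f]_j}\Big).
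\end{equation}

\subsection{Besov Spaces}
Fix a smooth radial $\phi$ supported in $\{\frac12<|\xi|<2\}$ with $\sum_{n\in\Z}\phi(2^{-n}\xi)=1$ for $\xi\neq0$. Let $\dot\Delta_n$ be the Fourier multiplier $\phi(2^{-n}k)$ on $\T^d$, and let $\bar f$ be the mean of $f$. Then $f-\bar f=\sum_{n\ge0}\dot\Delta_nf$, and we set
\[
\|f\|_{\Bes{-s}}=\sup_{n\ge0}2^{-sn}\|\dot\Delta_nf\|_{L^\infty}.
\]
For $1\le p\le\infty$, Bernstein's inequalities read
\begin{equation}\label{bern}
\|\dot\Delta_nf\|_{L^p}\le C\min\big\{\|f\|_{L^p},\,2^{-n}\|\nabla f\|_{L^p},\,2^{-2n}\|\Delta f\|_{L^p}\big\}.
\end{equation}

\subsection{The Concepts of Solutions}
\begin{definition}
A strong solution of \eqref{KSE} on $[0,T]$ is a solution in
\[
\cS_T=L^2(0,T;H^4(\T^d))\cap H^1(0,T;L^2(\T^d))\subset C([0,T];H^2(\T^d)).
\]
\end{definition}
This is the class used in \cite{RV}. By Theorem \ref{thm:loc}, each $u_0\in H^2(\T^d)$ generates a unique strong solution on a maximal interval $[0,T^*)$, and it is smooth for $t>0$.

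\begin{lemma}\label{lem:osc}
Let $A(t)=\|u(t)-\bar u(t)\|_{L^\infty}$.
\begin{enumerate}
\item[(i)] If $T^*<\infty$, then $A$ is unbounded on $[0,T^*)$.
\item[(ii)] There are $K\ge2$ and $\delta\in(0,1)$, depending only on $d$, such that if $t_0>0$, $N\ge\sqrt\lambda$ and $A(t_0)\le N^3$, then
\[
A(t)+(t-t_0)^{1/4}\|\nabla u(t)\|_{L^\infty}\le KN^3\qquad\text{for } t_0\le t\le t_0+\delta N^{-4},\ t<T^*.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $\int(\bar u\cdot\nabla)u\cdot u\,dx=0$ and $\|\nabla u\|_{L^2}^2\le\|u\|_{L^2}\|\Delta u\|_{L^2}$, testing \eqref{KSE} with $u$ gives
\[
\frac{d}{dt}\|u\|_{L^2}^2+\|\Delta u\|_{L^2}^2\le C(\lambda^2+A^{4/3})\|u\|_{L^2}^2 .
\]
If $A$ were bounded, then $u\in L^2(0,T^*;H^2)$, contradicting Theorem \ref{thm:loc}.

(ii) For $t\le\lambda^{-2}$, the kernel of $S(t)=e^{-t(\Delta^2+\lambda\Delta)}$ is the periodization of $t^{-d/4}\mathcal K_a(t^{-1/4}x)$, where $\mathcal K_a$ has Fourier transform $e^{-|\xi|^4+a|\xi|^2}$ and $a=\lambda\sqrt t\le1$. Hence
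\[
\|S(t)f\|_{L^\infty}+t^{1/4}\|\nabla S(t)f\|_{L^\infty}\le C_0\|f\|_{L^\infty},\qquad C_0=C_0(d)\ge1 .
\]
The field $U(x,t)=u(x+t\bar u(t_0),t_0+t)-\bar u(t_0)$ also solves the equation. By Duhamel's formula, the continuous function
\[
Z(t)=\sup_{s\le t}\big(\|U(s)\|_{L^\infty}+s^{1/4}\|\nabla U(s)\|_{L^\infty}\big)
\]
satisfies $Z(0)\le N^3$ and $Z\le C_0N^3+Ct^{3/4}Z^2$. For small $\delta$, continuity gives $Z\le2C_0N^3$ up to time $\delta N^{-4}$. We may take $K=4C_0$.
\end{proof}

\subsection{Physics-informed neural networks}
For $v\in C^4(\overline\Omega;\R^d)$, in particular for a tanh network, the residuals are
\begin{gather*}
\cR_{\rm PDE}=\partial_tv+(v\cdot\nabla)v+\lambda\Delta v+\Delta^2v,\qquad \cR_t=v(0)-u_0,\\
\cR^1_j=[v]_j,\qquad\cR^2_j=[\partial_jv]_j,\qquad\cR^3_j=[\Delta v]_j,\qquad\cR^4_j=[\partial_j\Delta v]_j .
\end{gather*}
Up to a rescaling of the period, these are the residuals of \cite[Theorem 3.13]{RV}. The generalization error is defined by
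\[
E_G(v)^2=\|\cR_{\rm PDE}\|_{L^2(\Omega)}^2+\|\cR_t\|_{L^2(D)}^2+\sum_{j=1}^d\sum_{n=1}^4\|\cR_j^n\|_{L^2(\Sigma)}^2 .
\]
We also set
\[
J(v)=\sum_{j=1}^d\|[v]_j\|_{H^1(\Sigma)},\qquad
\ell(v)=\begin{cases}1,&d=2,\\ \log(e+J(v)),&d=3.\end{cases}
\]
The training error $E_T(v)$ is obtained by replacing the integrals in $E_G^2$ by midpoint rules on uniform grids, with $M_{\rm int}$ points in $\Omega$, $M_t$ points in $D$ and $M_{sb}$ points in $\Sigma$. For $v\in C^6(\overline\Omega)$ and $u_0\in C^2$, the error bound for the midpoint rule gives
\begin{equation}\label{quad}
E_G(v)^2\le \overline E(v)^2:=E_T(v)^2+C_v\big(M_{\rm int}^{-2/(d+1)}+M_t^{-2/d}+M_{sb}^{-2/d}\big),
\end{equation}
where $C_v$ is a multiple of the largest $C^2$-norm of the squared residuals.

\subsection{Space-time norms}
We use weighted space-time Fourier norms in the spirit of Bourgain \cite{Bo}, and estimate products by the Cauchy-Schwarz method of \cite{KPV}. The weights are chosen to accommodate jumps across all faces of $D$ at once.

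For $\xi=(k,\tau)\in\Z^d\times\R$, let $\tilde f(\xi)=\int_\R\hat f(k,t)e^{-i\tau t}dt$. Integrals in $\xi$, and the norm $\|\cdot\|_2$, refer to counting measure times Lebesgue measure. The same notation is used for functions on $\Gamma\times\R$. With $\langle n\rangle=1+|n|$, define for $1\le l\le d$
\[
\rho=1+|\tau|^{1/4}+\sum_{j=1}^d|k_j|,\qquad\rho_l=\rho-|k_l|,\qquad W_l=(\langle k_l\rangle\rho_l)^{1/4},\qquad V=\frac{\rho^{3/4}}{(1+|\tau|^{1/4})^{1/4}}.
\]
Then
\begin{equation}\label{weights}
\rho^{1/4}\le W_l\le\rho^{1/2}\le V\le\rho^{3/4},\qquad|k_l|W_l^{-1}\le V .
\end{equation}
Fix $0\le\sigma\le\frac18$. \emph{All constants $C$ are independent of $\sigma$.} Let $\mathbf f=(f_0,\dots,f_d)$ be an array of distributions on $\T^d\times\R$ whose spatial Fourier coefficients lie in $L^2(\R)$. We put
\[
\|\mathbf f\|_X=\sum_{l=1}^d\Big(\|\rho^\sigma W_l\tilde f_0\|_2+\|\rho^\sigma W_l^{-1}\tilde f_l\|_2\Big).
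\]
For a function $f$ on $D\times\R$, we write $\|f\|_X$ for the norm of $(f,\partial_1f,\dots,\partial_df)$. If $\mathbf y$ is the array with $\tilde y_0=\tilde y$ and $\tilde y_l=ik_l\tilde y$, then \eqref{weights} gives
\begin{equation}\label{per}
\|\mathbf y\|_X\le2d\,\|\rho^\sigma V\tilde y\|_2 .
\end{equation}

\begin{lemma}\label{lem:cut}
If $\|\mathbf f\|_X<\infty$, then $\|\one_I\mathbf f\|_X\le C\|\mathbf f\|_X$ for every time interval $I$. Moreover, $\|\one_I\mathbf f\|_X\to0$ as $|I|\to0$.
\end{lemma}
\begin{proof}
For fixed $k$, each weight $w(\tau)=\rho^{2\sigma}W_l^{\pm2}$ is even and satisfies $|\tau w'|\le\frac14w$. Hence $w(\tau)^{\pm1}\le w(L)^{\pm1}(L/|\tau|)^{1/4}$ for $|\tau|\le L$. Averaging over an interval on which $\max|\tau|=L$ shows that the $A_2$ constant of $w$ is bounded by an absolute number. On the Fourier side, multiplication by $\one_I$ is a linear combination of the identity and at most two modulated Hilbert transforms. The first claim follows from Lemma \ref{lem:HMW}.

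By density, it suffices to prove the second claim when $\mathbf f$ has finitely many spatial modes, each a Schwartz function of $t$. The transform of $\one_I\mathbf f$ is then $O(\min\{|I|,|\tau|^{-1}\})$, while $w(\tau)\le C_k\langle\tau\rangle^{1/4}$. Dominated convergence applies.
\end{proof}

\begin{lemma}\label{lem:prod}
Let $\kappa=1$ if $d=2$. If $d=3$, let $\sigma>0$ and $\kappa=\sigma^{-1/2}$. For $f,h\in L^2(D\times\R)$ and $1\le l\le d$,
\begin{align}
\|\rho^{-2}\widetilde{fh}\|_2&\le C\|\rho^3\tilde f\|_2\,\|\rho^{-1/2}\tilde h\|_2,\label{prod1}\\
\|\rho^{\sigma-4}V\widetilde{fh}\|_2&\le C\kappa\,\|\rho^\sigma W_l\tilde f\|_2\,\|\rho^\sigma W_l^{-1}\tilde h\|_2.\label{prod2}
\end{align}
\end{lemma}
\begin{proof}
The Cauchy-Schwarz inequality in $\eta$ gives
\[
\Big\|\int\mathcal K(\xi,\eta)F(\xi-\eta)H(\eta)\,d\eta\Big\|_2\le\sup_\eta\|\mathcal K(\cdot,\eta)\|_2\,\|F\|_2\|H\|_2 .
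\]
So it suffices to bound the corresponding kernels. Write $\eta=(p,\nu)$ and $\zeta=\xi-\eta$.

For \eqref{prod1}, the inequality $\rho(\eta)\le2\rho(\xi)\rho(\zeta)$ yields
\[
\mathcal K^2=\rho(\xi)^{-4}\rho(\zeta)^{-6}\rho(\eta)\le2\rho(\xi)^{-3}\rho(\zeta)^{-5}\le2\rho(\xi)^{-8}+2\rho(\zeta)^{-8}.
\]
This is integrable in $\xi$, uniformly in $\eta$, because $\{\rho\le N\}$ has measure $O(N^{d+4})$ and $d+4<8$.

For \eqref{prod2} we have
\[
\mathcal K^2=\frac{V(\xi)^2}{\rho(\xi)^8}\Big(\frac{\rho(\xi)}{\rho(\zeta)\rho(\eta)}\Big)^{2\sigma}\frac{W_l(\eta)^2}{W_l(\zeta)^2}.
\]
Restrict $\xi$ to a shell $N\le\rho(\xi)<2N$ with $N=2^n\ge1$, and put
\[
\alpha=1+\frac N{\langle k_l-p_l\rangle},\qquad\beta=1+\frac N{|\tau-\nu|^{1/4}} .
\]
The first factor of $\mathcal K^2$ is at most $CN^{-7}(N^4/|\tau|)^{1/8}$. Since $\rho(\xi)\le2\beta\rho(\zeta)$, the second is at most $C\beta^{1/2}\rho(\eta)^{-2\sigma}$.

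We bound the third factor in two ways. From $\langle p_l\rangle\le\langle k_l-p_l\rangle+2N$ and $\rho_l(\eta)\le\rho_l(\zeta)+2N$, it is at most $2(\alpha\beta)^{1/2}$. From $W_l(\eta)^2\le\rho(\eta)$ and $W_l(\zeta)^{-2}\le N^{-1}(\alpha\beta)^{1/2}$, it is at most $(\alpha\beta)^{1/2}\rho(\eta)/N$. Since $\rho(\eta)^{-2\sigma}\min\{1,\rho(\eta)/N\}\le N^{-2\sigma}$, we obtain
\[
\mathcal K^2\le CN^{-7-2\sigma}(N^4/|\tau|)^{1/8}\alpha^{1/2}\beta .
\]
Uniformly in $\eta$,
\[
\sum_{|k_l|\le2N}\alpha^{1/2}\le CN,\qquad\int_{|\tau|\le16N^4}(N^4/|\tau|)^{1/8}\beta\,d\tau\le CN^4,
\]
where the second bound follows from the Cauchy-Schwarz inequality. The other entries of $k$ take $O(N^{d-1})$ values. Summing over the shells,
\[
\sup_\eta\|\mathcal K(\cdot,\eta)\|_2^2\le C\sum_{n\ge0}2^{n(d-3-2\sigma)}\le C\kappa^2 .\qedhere
\]
\end{proof}

For $\mu\ge1+\lambda^2$, the symbol $P=i\tau+\omega_k+\mu$ has positive real part and satisfies
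\begin{equation}\label{P}
|P|\ge c(\rho^4+\mu),\qquad c=c(d)>0 .
\end{equation}
The next lemma estimates the linear response to a jump across one face.

\begin{lemma}\label{lem:layer}
Fix $j$ and $g\in L^2(\Gamma\times\R)$, and regard $\tilde g$ as a function of $(k_j',\tau)$. Define $\mathbf z=\mathbf z^j[g]$ by
\[
\tilde z_0=\frac{ik_j(|k|^2-\lambda)}P\,\tilde g,\qquad\tilde z_l=ik_l\tilde z_0+\delta_{jl}\,\tilde g\quad(1\le l\le d).
\]
Then, with $C=C(\lambda,\mu)$,
\[
\|\mathbf z\|_X\le C\|\rho_j^\sigma\tilde g\|_2,\qquad\|z_0\|_{L^2(D\times\R)}\le C\|\rho_j^{-1/2}\tilde g\|_2,\qquad\|z_0\|_{L^2(\R;H^{1/2}(D))}\le C\|\tilde g\|_2 .
\]
\end{lemma}
\begin{proof}
We have $|\tilde z_0|\le C\rho^{-1}|\tilde g|$, and hence $|\tilde z_l|\le C|k_l|\rho^{-1}|\tilde g|$ for $l\ne j$. In the normal direction the leading terms cancel:
\[
\tilde z_j=\frac{i\tau+\mu+|k_j'|^2(|k|^2-\lambda)}P\,\tilde g,\qquad|\tilde z_j|\le C\rho_j\rho^{-1}|\tilde g| .
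\]
For $l\ne j$ we have $\langle k_l\rangle\le\rho_j$ and $\rho_l\ge\langle k_j\rangle$. Therefore, for every $l$,
\[
\rho^{2\sigma}\big(W_l^2|\tilde z_0|^2+W_l^{-2}|\tilde z_l|^2\big)\le C\big(\rho_j^{1/2}\rho^{2\sigma-3/2}+\rho_j^{3/2}\langle k_j\rangle^{-1/2}\rho^{2\sigma-2}\big)|\tilde g|^2 .
\]
Since $\rho=\rho_j+|k_j|$ and $\sigma\le\frac18$, the sum of the right side over $k_j$ is at most $C\rho_j^{2\sigma}|\tilde g|^2$. This proves the first bound.

Now fix $(k_j',\tau)$, and let $Z(x_j)$ be the function on $(0,2\pi)$ with Fourier coefficients $\tilde z_0$. Since $\tilde z_j$ is square summable in $k_j$, the function $Z-\tilde g\,x_j/2\pi$ belongs to $H^1(\T)$, and $Z'$ has coefficients $\tilde z_j$. Thus
\[
\|Z\|_{L^2}^2\le C\rho_j^{-1}|\tilde g|^2,\qquad\|Z\|_{H^1(0,2\pi)}^2\le C\rho_j|\tilde g|^2 .
\]
By interpolation, $|k_j'|\|Z\|_{L^2}^2+\|Z\|_{H^{1/2}(0,2\pi)}^2\le C|\tilde g|^2$. Integrating in $(k_j',\tau)$ gives the other two bounds.
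\end{proof}

\section{Main Results}\label{sec:main}

\subsection{The Regularity Results}
In this subsection $u_0\in H^2(\T^d)$, $u$ is the maximal strong solution, and $0<T\le T^*$ is finite. The conclusion $T<T^*$ means that $u$ is a strong solution on $[0,T]$ and continues beyond $T$.

\begin{theorem}\label{thm:end}
There is $c_0>0$, depending only on $d$ and $\phi$, such that each of the following conditions implies $T<T^*$:
\begin{enumerate}
\item[(a)] $\displaystyle\limsup_{t\uparrow T}\|u(t)-f\|_{\Bes{-3}}<c_0$ for some $f\in L^\infty(\T^d)$;
\item[(b)] $\displaystyle\int_0^T\frac{\|u(t)\|_{\Bes{-s}}^{4/(3-s)}}{\log\big(e+\|u(t)\|_{\Bes{-s}}\big)}\,dt<\infty$ for some $0<s<3$.
\end{enumerate}
In particular, $T<T^*$ if $u(t)$ converges in $\Bes{-3}$ as $t\uparrow T$.
\end{theorem}
\begin{proof}
Suppose that $T=T^*$. By Lemma \ref{lem:osc}(i), for large $N$ there is a first time $t_N$ with $A(t_N)=N^3$, and $t_N\to T$. Let $I_N=[t_N-\delta N^{-4},t_N]$. For large $N$ and $t\in I_N$,
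\begin{equation}\label{record}
\frac{N^3}{2K}<A(t)\le N^3,\qquad\|\nabla u(t)\|_{L^\infty}\le K\delta^{-1/4}N^4 .
\end{equation}
The gradient bound is Lemma \ref{lem:osc}(ii) with $t_0=t-\delta N^{-4}$. If the lower bound failed, the same lemma with $t_0=t$ and $(2K)^{-1/3}N$ in place of $N$ would give $A(t_N)\le N^3/2$.

Let $0<s\le3$ and $f\in L^\infty$. Splitting $\sum_n\dot\Delta_nu$ at $n=n_0$ and using \eqref{bern}, we get
\[
A(t)\le C_s2^{sn_0}\|u(t)-f\|_{\Bes{-s}}+C(n_0+1)\|f\|_{L^\infty}+C2^{-n_0}\|\nabla u(t)\|_{L^\infty}.
\]
Choose $C'N\le2^{n_0}<2C'N$, with $C'=C'(d,\phi)$ so large that the last term is at most $N^3/(8K)$ on $I_N$. The middle term is $O(\log N)$. Hence, for large $N$,
\begin{equation}\label{lower}
\|u(t)-f\|_{\Bes{-s}}\ge c_sN^{3-s}\qquad(t\in I_N),
\end{equation}
where $c_s>0$ depends only on $s$, $d$ and $\phi$. With $c_0=c_3$, this contradicts (a).

For (b), take $f=0$. By \eqref{record}, $\|u\|_{\Bes{-s}}\le CN^3$ on $I_N$. Together with \eqref{lower}, this shows that $I_N$ contributes at least $c/\log N$ to the integral. For $N^3=(2K)^n$ the intervals $I_N$ are disjoint, again by \eqref{record}. Since $\sum1/n=\infty$, this contradicts (b).

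The last assertion follows from (a) with $f=u(t')$ and $t'$ close to $T$.
\end{proof}

\begin{remark}
Theorem 3.1 of \cite{RV} is the case $s=\frac12$ of (b), without the logarithm. The embedding $L^p\subset\Bes{-d/p}$ gives the criterion $u\in L^r_tL^p_x$, $4/r+d/p=3$, for all $1<p<\infty$. In $3$-D, \cite[Theorem 3.1]{LRY} requires $p\ge\frac32$. The embedding $H^{-\alpha}(\T^2)\subset\Bes{-1-\alpha}$ recovers the criterion of \cite[Theorem 4.8]{LM}. We do not know whether mere boundedness in $\Bes{-3}$ suffices.
\end{remark}

The remaining criteria of \cite{RV} can be improved by a single statement. Its proof uses the cancellation $\int u_d^2\,\partial_du_d\,dx=0$, as in \cite{LRY}.

\begin{theorem}\label{thm:div}
Let $b=\nabla\cdot u$ or $b=\partial_1u_1+\dots+\partial_{d-1}u_{d-1}$. If $b\in L^{4/(4-s)}(0,T;\Bes{-s})$ for some $0<s<2$, then $T<T^*$.
\end{theorem}
\begin{proof}
For a scalar $f\in H^2(\T^d)$ we have $\|\Delta(f^2)\|_{L^1}\le4\|f\|_{L^2}\|\Delta f\|_{L^2}$. Since $b$ has mean zero, \eqref{bern} and Young's inequality give
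\begin{align*}
\Big|\int bf^2dx\Big|&\le C\|b\|_{\Bes{-s}}\sum_n2^{sn}\min\big\{\|f\|_{L^2}^2,\,2^{-2n}\|f\|_{L^2}\|\Delta f\|_{L^2}\big\}\\
&\le C\|b\|_{\Bes{-s}}\|f\|_{L^2}^{2-s/2}\|\Delta f\|_{L^2}^{s/2}\le\tfrac12\|\Delta f\|_{L^2}^2+C\|b\|_{\Bes{-s}}^{4/(4-s)}\|f\|_{L^2}^2 .
\end{align*}
Each component of $u$ satisfies
\[
\frac d{dt}\|u_l\|_{L^2}^2+2\|\Delta u_l\|_{L^2}^2=2\lambda\|\nabla u_l\|_{L^2}^2+\int(\nabla\cdot u)\,u_l^2\,dx .
\]
If $b=\nabla\cdot u$, Gr\"onwall's inequality gives $u\in L^2(0,T;H^2)$, and Theorem \ref{thm:loc} applies.

In the other case, the last integral equals $\int bu_d^2\,dx$ when $l=d$. So $u_d\in L^2(0,T;H^2)$, and therefore $\partial_du_d\in L^2(0,T;\Bes{-1})$. For $l<d$, write $\nabla\cdot u=b+\partial_du_d$ and apply the first estimate to each term, with $s=1$ for the second. Again $u\in L^2(0,T;H^2)$.
\end{proof}

\begin{remark}
The case $s=\frac32$ shows that $u_1,\dots,u_{d-1}\in L^{8/5}_t\Bes{-1/2}$ suffices, whereas \cite[Theorems 3.4 and 3.7]{RV} require these components to lie in $L^2_t\Bes{1/2}$. The case $s=1$ contains \cite[Theorems 3.9 and 3.10]{RV}.
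\end{remark}

\subsection{Error Analysis}
We now prove the main error estimate. It assumes no regularity of $u$ beyond that of a strong solution.

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$, and let $u$ be a strong solution of \eqref{KSE} on $[0,T]$. There are $\varepsilon_0,C>0$, depending only on $\lambda$, $T$ and an upper bound for $\|u\|_{\cS_T}$, such that every $v\in C^4(\overline\Omega;\R^d)$ with
\begin{equation}\label{small}
\ell(v)\,E_G(v)^2\le\varepsilon_0
\end{equation}
satisfies
\begin{equation}\label{est}
\|v-u\|_{L^2(0,T;H^{1/2}(D))}\le C\,E_G(v).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: representation of the error.} The difference $w=v-u$ has the same jumps as $v$, has initial value $\cR_t$, and solves
\[
\partial_tw+\Delta^2w+\lambda\Delta w=\cR_{\rm PDE}-(u\cdot\nabla)w-(w\cdot\nabla)u-(w\cdot\nabla)w\quad\text{in }\Omega .
\]
By reflection and a cutoff in time, extend $u$ to a compactly supported $U$ on $\T^d\times\R$ with $\|\rho^4\tilde U\|_2\le C_T\|u\|_{\cS_T}$. Let $\mu\ge1+\lambda^2$, to be fixed below. For $0\le S\le T$ put
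\begin{gather*}
a=\one_{(0,S)}e^{-\mu t}w,\qquad r=\one_{(0,T)}e^{-\mu t}\cR_{\rm PDE},\qquad g_j^n=\one_{(0,T)}e^{-\mu t}\cR_j^n,\\
F_1=(U\cdot\nabla)a+(a\cdot\nabla)U,\qquad F_2=(e^{\mu t}a\cdot\nabla)a .
\end{gather*}
Define $y$ by $\tilde y=(H-\tilde F_1-\tilde F_2)/P$, where
\[
H=\tilde r+\widehat{\cR_t}+\sum_j\big((|k|^2-\lambda)\tilde g_j^2-ik_j\tilde g_j^3-\tilde g_j^4\big).
\]
By \eqref{green}, each $\hat a(k,\cdot)$ solves on $(0,S)$ an ordinary differential equation with operator $\partial_t+\omega_k+\mu$. Since $\omega_k+\mu>0$, division by $P$ is the forward Duhamel integral for this operator. Using \eqref{ibp} for the derivatives, we obtain
\begin{equation}\label{rep}
(a,\partial_1a,\dots,\partial_da)=\one_{(0,S)}\Big(\mathbf y+\sum_j\mathbf z^j[g_j^1]\Big),
\end{equation}
with $\mathbf y$ as in \eqref{per} and $\mathbf z^j$ as in Lemma \ref{lem:layer}.

\emph{Step 2: continuity in $S$.} Let $\mathcal X(S)=\|a\|_X$. Integrating by parts at most once in each of the $d+1\le4$ variables shows that the transform of $\one_{(0,T)}e^{-\mu t}v$ is $O(\Pi^{-1})$, where $\Pi=\langle\tau\rangle\prod_j\langle k_j\rangle$. Also $\rho^\sigma W_l\le C\Pi^{3/8}$ and $\rho^\sigma W_l^{-1}\le1$. So this function has finite $X$-norm. By \eqref{per}, so does $e^{-\mu t}U$. Lemma \ref{lem:cut} now shows that $\mathcal X$ is finite and continuous on $[0,T]$, with $\mathcal X(0)=0$.

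\emph{Step 3: the nonlinear estimate.} By \eqref{weights} and \eqref{P},
\[
\frac{\rho^\sigma V}{|P|}\le C\min\big\{\rho^{-3},\ \mu^{-1/4}\rho^{-2},\ \rho^{\sigma-4}V\big\}.
\]
We use these three bounds for $H$, $F_1$ and $F_2$, respectively. Since $\int\rho^{-6}d\tau\le C$ and $\sum_{k_j}\rho^{-2}\le C$, we have $\|\rho^{-3}H\|_2\le CE_G$. By \eqref{prod1} and \eqref{weights}, $\|\rho^{-2}\tilde F_1\|_2\le C\|u\|_{\cS_T}\mathcal X$. The identity
\[
e^{\mu t}a=a+\int_0^T\mu e^{\mu s}\,\one_{(s,T)}a\,ds
\]
and Lemma \ref{lem:cut} give $\|e^{\mu t}a\|_X\le Ce^{\mu T}\mathcal X$. Hence \eqref{prod2} yields $\|\rho^{\sigma-4}V\tilde F_2\|_2\le C\kappa e^{\mu T}\mathcal X^2$. Altogether,
\begin{equation}\label{ybound}
\|\rho^\sigma V\tilde y\|_2\le C\big(E_G+\mu^{-1/4}\|u\|_{\cS_T}\mathcal X+\kappa e^{\mu T}\mathcal X^2\big),
\end{equation}
with $C$ independent of $\mu$.

We estimate \eqref{rep} by Lemmas \ref{lem:cut} and \ref{lem:layer}, \eqref{per} and \eqref{ybound}. Then we fix $\mu=\mu(\lambda,T,\|u\|_{\cS_T})$ so large that the term linear in $\mathcal X$ is absorbed. This gives
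\[
\mathcal X(S)\le C_1\cE+C_1\kappa\,\mathcal X(S)^2,\qquad\cE:=E_G+\sum_j\|\rho_j^\sigma\tilde g_j^1\|_2 .
\]
Suppose that
\begin{equation}\label{cond}
4C_1^2\kappa\,\cE<1 .
\end{equation}
By Step 2, $\mathcal X$ stays below the smaller root of this quadratic, so $\mathcal X(T)\le2C_1\cE$. Take $S=T$. Since $V\ge\rho^{1/2}$, \eqref{ybound} bounds $y$ in $L^2(\R;H^{1/2})$ by $C\cE$. With \eqref{rep} and Lemma \ref{lem:layer}, we conclude that
\begin{equation}\label{almost}
\|w\|_{L^2(0,T;H^{1/2}(D))}\le C\cE .
\end{equation}

\emph{Step 4: choice of $\sigma$.} If $d=2$, take $\sigma=0$. Then $\kappa=1$ and $\cE\le CE_G$. Thus \eqref{small} implies \eqref{cond} for small $\varepsilon_0$, and \eqref{almost} gives \eqref{est}.

Let $d=3$. If $E_G=0$, take $\sigma=\frac18$; then $\cE=0$. Otherwise take
\[
\sigma=\frac1{8\log(e+J/E_G)} .
\]
Extension by zero from a box is bounded on $H^{1/4}$, so $\|\rho_j^{1/4}\tilde g_j^1\|_2\le CJ$. By H\"older's inequality,
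\[
\|\rho_j^\sigma\tilde g_j^1\|_2\le\|\tilde g_j^1\|_2^{1-4\sigma}\|\rho_j^{1/4}\tilde g_j^1\|_2^{4\sigma}\le CE_G\,(J/E_G)^{4\sigma}\le CE_G .
\]
Hence $\cE\le CE_G$. Since $E_G^2\le\varepsilon_0\le1$,
\[
\kappa^2\cE^2\le CE_G^2\log(e+J)+CE_G^2\log(1/E_G)\le C\sqrt{\varepsilon_0}.
\]
So \eqref{cond} holds for small $\varepsilon_0$, and \eqref{almost} again gives \eqref{est}.
\end{proof}

\begin{corollary}\label{cor}
Let $u$ be as in Theorem \ref{thm:main}. The following hold with $C$ independent of $v$.
\begin{enumerate}
\item[(i)] Every $v\in C^4(\overline\Omega)$ satisfies $\|v-u\|_{L^2(\Omega)}\le C(1+\|v\|_{L^2(\Omega)})\,\ell(v)^{1/2}E_G(v)$.
\item[(ii)] If $u_0\in C^2$, $v\in C^6(\overline\Omega)$ and $\ell(v)\overline E(v)^2\le\varepsilon_0$, then
\[
\|v-u\|_{L^2(0,T;H^{1/2}(D))}^2\le C\Big(E_T(v)^2+C_v\big(M_{\rm int}^{-2/(d+1)}+M_t^{-2/d}+M_{sb}^{-2/d}\big)\Big).
\]
\end{enumerate}
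\end{corollary}
\begin{proof}
If \eqref{small} holds, (i) follows from \eqref{est}. Otherwise $\ell^{1/2}E_G>\varepsilon_0^{1/2}$, and (i) follows from the triangle inequality. Part (ii) combines \eqref{est} with \eqref{quad}.
\end{proof}

\begin{remark}
Part (i) improves \eqref{old} with no smallness assumption. Part (ii) improves \cite[Theorem 3.15]{RV}, where the squared $L^2$-error is of order $E_T+M_{\rm int}^{-1/(d+1)}+M_t^{-2/d}+M_{sb}^{-1/d}$.

Condition \eqref{small} is mild in $3$-D. A tanh network with $L$ layers, width at most $n$ and weights bounded by $R$ has $J\le C(nR)^L$, so $\ell\le CL\log(e+nR)$. Alternatively, if $J^2$ is added to the loss, then smallness of the new loss implies \eqref{small} for all networks.
\end{remark}

\subsection{Sharpness of the Error Estimates}
We shall prescribe jumps by an explicit lifting. Let $Q(x)=x(x-\pi)(x-2\pi)/(12\pi)$. Between $0$ and $2\pi$, the jumps of $Q$, $Q'$ and $Q'''$ vanish, and the jump of $Q''$ is $1$. Let $g$ be smooth, periodic in space and independent of $x_j$. Then
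\begin{equation}\label{lift}
\mathcal L_jg=\frac{x_j}{2\pi}\,g-Q(x_j)\Delta g
\end{equation}
satisfies $[\mathcal L_jg]_j=g$, and all its other boundary residuals vanish.

\begin{proposition}\label{prop:opt}
Let $d\in\{2,3\}$ and $u=0$. Theorem \ref{thm:main} fails if the right side of \eqref{est} is replaced by $o(E_G)$. It also fails if $H^{1/2}$ is replaced by $H^s$ with $s>\frac12$.
\end{proposition}
\begin{proof}
Let $g_N(t)=\chi(t)\cos Nt$ with $0\ne\chi\in C_c^\infty(0,T)$. Let $z_N(x_1,t)$ solve $\partial_tz+\partial_1^4z+\lambda\partial_1^2z=0$ in $\Omega$, with $z(0)=0$ and $z-\mathcal L_1g_N\in\cS_T$. Differentiating in $t$ and using the equation shows that $z_N$ is smooth on $\overline\Omega$. For $v=\epsilon z_N\mathbf e_2$ the nonlinear term vanishes, so $E_G(v)=\epsilon\|g_N\|_{L^2(\Sigma)}$. For fixed $N$, condition \eqref{small} holds when $\epsilon$ is small, and the error is proportional to $\epsilon$. This proves the first claim.

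An estimate in $H^s$ would make $z_N$ bounded in $L^2(0,T;H^s(D))$. The second bound of Lemma \ref{lem:layer}, applied to $e^{-\mu t}g_N$, gives $z_N\to0$ in $L^2(\Omega)$. By interpolation and the trace theorem, $g_N=[z_N]_1\to0$ in $L^2(\Sigma)$, which is false.
\end{proof}

\begin{theorem}\label{thm:fail}
Let $d=3$, and let $u$ be any strong solution of \eqref{KSE} on $[0,T]$. There are $c_*,C>0$ such that, for every sufficiently small $\varepsilon>0$, some tanh network $v$ with one hidden layer satisfies
\[
E_G(v)\le\varepsilon,\qquad\log(e+J(v))\le C\varepsilon^{-2}\log^2(1/\varepsilon),\qquad\|v-u\|_{L^1(\Omega)}\ge c_* .
\]
In particular, $\ell(v)$ cannot be replaced in \eqref{small} by $\ell(v)^p$ for any $p<1$.
\end{theorem}

The idea is as follows. A jump of relative size $\gamma$, concentrated at the scale $t^{1/4}$, unbalances the nonlinear flux through the boundary. The mass $m$ of the error then grows like $t^{c\gamma}$. Each unit of $\log t$ costs only $\gamma^2$ in the squared loss, so a mass of order one can be built at cost $\gamma\log(1/\gamma)$.

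\begin{proof}
We use small parameters $t_1<T$, $m_0$ and $\gamma$, chosen in this order. In Steps 1--4, the constants $c,C$ depend only on $\lambda$, $T$ and $u$. For $0<t\le T$ and $a\in\{0,1,2\}$,
\begin{equation}\label{heat}
e^{-t\omega_k}\le Ce^{-t|k|^4/2},\qquad\big\||k|^ae^{-t|k|^4/2}\big\|_{\ell^2(\Z^3)}\le Ct^{-a/4-3/8}.
\end{equation}

\emph{Step 1: a scalar solution with prescribed jumps.} Let $\chi:[0,T]\to[0,1]$ be smooth, vanish near $0$, and satisfy $|\chi'|\le C/t$. Define smooth real periodic functions $g_1,g_2$ by
\begin{align*}
\hat g_1(k_2,k_3,t)&=-\gamma\chi(t)\,t^{-1/4}(1+it^{1/4}k_2)\,e^{-\sqrt t(k_2^2+k_3^2)},\\
\hat g_2(k_1,k_3,t)&=\gamma\chi(t)\,t^{-1/4}e^{-\sqrt t(k_1^2+k_3^2)} .
\end{align*}
Each $g_j$ is the periodization of $\gamma\chi t^{-3/4}h_j(t^{-1/4}x')$ for a fixed Schwartz function $h_j$ on $\R^2$. Writing $|x'|$ for the distance to $2\pi\Z^2$, we have
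\begin{equation}\label{gb}
\|g_j\|_{L^2(\Gamma)}\le C\gamma\chi t^{-1/2},\qquad\big\||x'|g_j\big\|_{L^2(\Gamma)}\le C\gamma t^{-1/4},\qquad|\hat g_j|+t|\partial_t\hat g_j|\le C\gamma t^{-1/4}e^{-\sqrt t|k_j'|^2/2}.
\end{equation}
Let $\Psi=\mathcal L_1g_1+\mathcal L_2g_2$. There is a unique scalar $\psi\in\Psi+\cS_T$ with
\begin{equation}\label{scalar}
\partial_t\psi+\psi\,\partial_1\psi+\lambda\Delta\psi+\Delta^2\psi=0\ \text{ in }\Omega,\qquad\psi(0)=0 .
\end{equation}
Indeed, $(\psi-\Psi)\mathbf e_1$ must solve \eqref{general} with $b=\Psi\mathbf e_1$ and a bounded force parallel to $\mathbf e_1$. For a periodic field parallel to $\mathbf e_1$, the cubic term in the energy identity vanishes. Since $\Psi$ and $\nabla\Psi$ are bounded, the solution exists on all of $[0,T]$ by Theorem \ref{thm:loc}.

Let $\{f\}=\frac12(f|_{x_1=0}+f|_{x_1=2\pi})$ and $q=-g_1\{\psi\}=-\frac12[\psi^2]_1$. By \eqref{ibp} and \eqref{green},
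\begin{equation}\label{duh}
\hat\psi=\hat z_1+\hat z_2+\int_0^te^{-(t-s)\omega_k}\Big(\hat q-\frac{ik_1}2\widehat{\psi^2}\Big)ds,\qquad\hat z_j=ik_j(|k|^2-\lambda)\int_0^te^{-(t-s)\omega_k}\hat g_j\,ds .
\end{equation}
Here $z_j\in\mathcal L_jg_j+\cS_T$ solves the linear equation with jump $g_j$. Taking $k=0$, we see that the mass $m(t)=\int_D\psi\,dx$ obeys
\begin{equation}\label{mass}
m'=-\int_\Gamma g_1\{\psi\}\,dx',\qquad m(0)=0 .
\end{equation}

\emph{Step 2: the solution is controlled by its mass.} Put
\[
\tn f_t=t^{3/8}\|f\|_{L^2(D)}+t^{5/8}\|\nabla f\|_{L^2(D)},\qquad B(t)=\sup_{s\le t}\tn{\psi(s)}_s,\qquad M(t)=\gamma+\sup_{s\le t}|m(s)| .
\]
The trace inequality $\|f\|_{L^2(\partial D)}^2\le C\|f\|_{L^2}\|f\|_{H^1}$ gives
\begin{equation}\label{trace}
\|\{f\}\|_{L^2(\Gamma)}\le Ct^{-1/2}\tn f_t .
\end{equation}
Let $G_t$ be the periodic function with $\hat G_t=e^{-t\omega_k}$, and write $\psi=z_1+z_2+mG_t+r$. We claim that
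\begin{equation}\label{three}
\tn{G_t}_t\le C,\qquad\tn{z_j(t)}_t\le C\gamma,\qquad\tn{r(t)}_t\le C\big(B(t)^2+\gamma B(t)\big).
\end{equation}
The first bound follows from \eqref{heat}.

For the second, put $\Lambda=1+t^{1/4}|k|$ and $\Phi=\Lambda^{-1}e^{-c\sqrt t|k_j'|^2}$, where $c$ may decrease from line to line. Then $\|\Phi\|_{\ell^2}\le Ct^{-3/8}$. Splitting the integral for $\hat z_j$ at $t/2$ gives, for $k\ne0$,
\[
|\hat z_j|\le C\gamma|k|^3\Big(t^{3/4}e^{-t|k|^4/4}+t^{-1/4}\min\{t,|k|^{-4}\}e^{-c\sqrt t|k_j'|^2}\Big)\le C\gamma\Phi .
\]
Hence also $|k_j'||\hat z_j|\le C\gamma t^{-1/4}\Phi$. The coefficients $n=ik_j\hat z_j+\hat g_j$ of $\partial_jz_j$ satisfy $|n|\le C\gamma t^{-1/4}$ and
\[
(\partial_t+\omega_k)n=\partial_t\hat g_j+|k_j'|^2(|k|^2-\lambda)\hat g_j .
\]
On $[t/2,t]$ the right side is bounded by $C\gamma t^{-5/4}\Lambda^2e^{-c\sqrt t|k_j'|^2}$, and $\int_{t/2}^te^{-(t-s)\omega_k}ds\le Ct\Lambda^{-4}$. Duhamel's formula from $t/2$ therefore gives $|n|\le C\gamma t^{-1/4}\Phi$. The second bound in \eqref{three} follows by Plancherel's theorem.

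For the third, let $s\le t$ and $B=B(t)$. By \eqref{gb} and \eqref{trace}, at time $s$,
\[
|\widehat{\psi^2}|\le B^2s^{-3/4},\qquad|\hat q(0)|\le C\gamma Bs^{-1},\qquad|\hat q(k_1')-\hat q(0)|\le|k|\int_\Gamma|x'||q|\,dx'\le C\gamma B|k|s^{-3/4}.
\]
Moreover, $|1-e^{-s\omega_k}|\le C\min\{1,s|k|^4\}\le Cs^{1/4}|k|$. We subtract $m\hat G_t=\int_0^te^{-t\omega_k}\hat q(0,s)\,ds$ from \eqref{duh} and obtain
\[
|\hat r(k,t)|\le C(B^2+\gamma B)\int_0^t|k|e^{-(t-s)|k|^4/2}s^{-3/4}\,ds .
\]
The function $r$ has no jumps, so $\widehat{\nabla r}=ik\hat r$. The third bound now follows from \eqref{heat} and
\[
\int_0^t(t-s)^{-5/8}s^{-3/4}ds=Ct^{-3/8},\qquad\int_0^t(t-s)^{-7/8}s^{-3/4}ds=Ct^{-5/8}.
\]

By \eqref{three}, $B\le CM+C(B^2+\gamma B)$. The function $B$ is continuous and vanishes near $0$. Hence, if $m_0$ is small,
\begin{equation}\label{boot}
B\le CM,\qquad\tn r_t\le CM^2,\qquad|m'|\le\frac{C\gamma\chi M}t\qquad\text{as long as }M\le3m_0 .
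\end{equation}

\emph{Step 3: growth of the mass.} Fix a smooth nondecreasing $\chi_0$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. First take $\chi(t)=\chi_0(t/t_0)$, with $t_0<t_1/16$ chosen below. For $4t_0\le t\le t_1$, we evaluate the contributions of $z_1$, $G_t$ and $z_2$ to \eqref{mass}.

Since $\hat z_1$ is odd in $k_1$, the function $z_1$ is odd under $x_1\mapsto2\pi-x_1$. Thus $\{z_1\}=0$. Parseval's identity and parity in $k_2$ give
\begin{align*}
-\int_\Gamma g_1\{G_t\}\,dx'&=\frac{\gamma t^{-1/4}}{(2\pi)^3}\sum_ke^{-\sqrt t|k_1'|^2-t\omega_k}\in\Big[\frac{c\gamma}t,\frac{C\gamma}t\Big],\\
-\int_\Gamma g_1\{z_2\}\,dx'&=\frac\gamma{(2\pi)^3}\sum_kk_2^2(|k|^2-\lambda)e^{-\sqrt t|k_1'|^2}\int_0^te^{-(t-s)\omega_k}\hat g_2\,ds\ge\frac{c\gamma^2}t .
\end{align*}
To justify the last inequality, note that $\hat g_2\ge0$ and $\chi=1$ on $[t/2,t]$. For small $t_1$, there are at least $ct^{-3/4}$ vectors $k$ with all entries in $[t^{-1/4},2t^{-1/4}]$, and each contributes at least $c\gamma t^{-1/4}$ to the sum. The only negative terms have $|k|^2<\lambda$. Their total is $O(\gamma)$, which is absorbed when $t_1$ is small.

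The contribution of $r$ is $O(\gamma M^2/t)$ by \eqref{gb}, \eqref{trace} and \eqref{boot}. With $m_\pm=\max\{\pm m,0\}$, we conclude that
\begin{equation}\label{ode}
m'\ge\frac\gamma t\big(cm_+-Cm_-+c\gamma-CM^2\big)\qquad\text{for }4t_0\le t\le t_1,\text{ as long as }M\le3m_0 .
\end{equation}
By \eqref{boot}, $|m|\le C\gamma^2$ on $[0,4t_0]$. If $m$ is nondecreasing on $[4t_0,t]$, then $m_-(t)\le C\gamma^2$ and $M(t)\le2\gamma+m_+(t)$. For small $m_0$ and $\gamma$, \eqref{ode} then gives $m'(t)\ge c_1\gamma M(t)/t>0$ with a constant $c_1>0$. So monotonicity persists. Since $M\ge m+\gamma$,
\[
m(t)+\gamma\ge\frac\gamma2\Big(\frac t{4t_0}\Big)^{c_1\gamma}
\]
throughout the range in \eqref{ode}. Now choose
\[
t_0=\frac{t_1}{16}\,\gamma^{1/(c_1\gamma)} .
\]
The lower bound equals $\frac12$ at $t=t_1/4$. Hence there is a first time $t_*\in(4t_0,t_1/4]$ with $m(t_*)=2m_0$, and $M(t_*)=2m_0+\gamma$.

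We switch the jumps off by replacing $\chi$ with $\chi_0(t/t_0)(1-\chi_0(t/t_*))$. By uniqueness, $\psi$ is unchanged on $[0,t_*]$. By \eqref{boot}, $m$ varies by at most $C\gamma m_0$ on $[t_*,2t_*]$, and it is constant afterwards. Thus $M<3m_0$ on $[0,T]$, and
\begin{equation}\label{psi}
B(T)\le Cm_0,\qquad m(t)\ge m_0\quad\text{for }t_1/2\le t\le T .
\end{equation}
By \eqref{gb},
\begin{equation}\label{cost}
\sum_j\|g_j\|_{L^2(\Sigma)}^2\le C\gamma^2\log\frac{t_1}{t_0}\le C_2\gamma\log\frac1\gamma,\qquad\sum_j\|g_j\|_{H^1(\Sigma)}\le\frac C{t_0}.
\end{equation}

\emph{Step 4: adding the given solution.} By \eqref{scalar}, $\psi\mathbf e_1$ satisfies the equation in \eqref{KSE} inside $\Omega$. Let $y$ be the periodic solution of \eqref{general} with $y(0)=0$ and
\[
b=u+\psi\mathbf e_1,\qquad f=-(u\cdot\nabla\psi)\mathbf e_1-\psi\,\partial_1u .
\]
Then $v_0=u+\psi\mathbf e_1+y$ has zero interior and initial residuals. By \eqref{psi},
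\[
\|f\|_{L^2}\le C\|u\|_{H^2}\|\psi\|_{H^1}\le Cm_0t^{-5/8}.
\]
We test \eqref{general} with $y$ and use the Gagliardo-Nirenberg inequalities
\[
\|y\|_{L^4}\le C\|y\|_{L^2}^{5/8}\|y\|_{H^2}^{3/8},\qquad\|\nabla y\|_{L^4}\le C\|y\|_{L^2}^{1/8}\|y\|_{H^2}^{7/8}.
\]
H\"older's and Young's inequalities give
\[
\frac d{dt}\|y\|_{L^2}^2+\|\Delta y\|_{L^2}^2\le C\big(1+\|\nabla b\|_{L^2}^{8/5}+\|b+y\|_{L^2}^{8/3}\big)\|y\|_{L^2}^2+Cm_0t^{-5/8}\|y\|_{L^2}.
\]
While $\|y\|_{L^2}\le1$, \eqref{psi} bounds the coefficient of $\|y\|_{L^2}^2$ by $C+Cm_0/t\le C+1/(2t)$. Since $y$ vanishes near $t=0$, Gr\"onwall's inequality for $t^{-1/4}\|y\|_{L^2}$ yields
\[
\|y(t)\|_{L^2}\le Cm_0t^{3/8}.
\]
For small $m_0$ this stays below $1$. The energy inequality then bounds $y$ in $L^2_tH^2_x$, so $y\in\cS_T$ by Theorem \ref{thm:loc}. If $t_1$ is small, then for $t_1/2\le t\le t_1$,
\[
\int_D(v_0-u)\cdot\mathbf e_1\,dx\ge m_0-Cm_0t_1^{3/8}\ge\frac{m_0}2 .
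\]
Therefore $\|v_0-u\|_{L^1(\Omega)}\ge m_0t_1/4=:2c_*$, and $c_*$ does not depend on $\gamma$.

\emph{Step 5: passing to a network.} The only nonzero residuals of $v_0$ are $[v_0]_j=g_j\mathbf e_1$ for $j=1,2$. Given a small $\varepsilon$, let $\gamma$ be the small solution of $4C_2\gamma\log(1/\gamma)=\varepsilon^2$. By \eqref{cost}, $E_G(v_0)\le\varepsilon/2$ and
\[
\log(e+J(v_0))\le C\gamma^{-1}\log(1/\gamma)\le C\varepsilon^{-2}\log^2(1/\varepsilon).
\]
We approximate $v_0-\Psi\mathbf e_1$ in $\cS_T$ by a smooth periodic field, and add $\Psi\mathbf e_1$ back. We then approximate the resulting smooth function in $C^4(\overline\Omega)$ by a network, using Lemma \ref{lem:net}. The quantities $E_G$, $J$ and $\|\cdot-u\|_{L^1(\Omega)}$ are continuous under both approximations, which gives the required $v$. Finally, $\ell(v)^pE_G(v)^2\to0$ as $\varepsilon\to0$ for every $p<1$.
\end{proof}

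\begin{remark}
Consider networks in $3$-D with $E_G\le\varepsilon$. Their error is $O(\varepsilon)$ if $\log(e+J)\le\varepsilon_0\varepsilon^{-2}$. It can be of order one if $\log(e+J)$ is allowed to reach $C\varepsilon^{-2}\log^2(1/\varepsilon)$. We have not closed the factor $\log^2(1/\varepsilon)$ between these two thresholds. Theorem \ref{thm:fail} is consistent with \eqref{old}, because the $C^4$-norms of the networks diverge.
\end{remark}

\section{Appendix}\label{sec:app}
We record the standard local theory in the form used above.

\begin{theorem}\label{thm:loc}
Let $b\in C([0,T];H^2(D))$, $f\in L^2(\Omega)$ and $y_0\in H^2(\T^d)$. The periodic problem
\begin{equation}\label{general}
\partial_ty+\Delta^2y+\lambda\Delta y+((b+y)\cdot\nabla)y+(y\cdot\nabla)b=f,\qquad y(0)=y_0,
\end{equation}
has a unique solution in $\cS_{T'}$ for some $T'>0$. If the solution exists on $[0,T'')$ and lies in $L^2(0,T'';H^2)$, then it belongs to $\cS_{T''}$, and it continues beyond $T''$ when $T''<T$. If $b$, $f$ and $y_0$ are parallel to $\mathbf e_1$, so is $y$. If $b=f=0$, then $y$ is smooth for $t>0$.
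\end{theorem}
\begin{proof}
By Fourier series, the linear problem $\partial_ty+\Delta^2y+\lambda\Delta y=F$ satisfies
\[
\|y\|_{\cS_{T'}}+\|y\|_{C([0,T'];H^2)}\le C\big(\|y_0\|_{H^2}+\|F\|_{L^2_{x,t}}\big)
\]
uniformly for $T'\le T$. Since $\|(p\cdot\nabla)q\|_{L^2(D)}\le C\|p\|_{H^2(D)}\|q\|_{H^2(D)}$, the remaining terms carry a factor $\sqrt{T'}$ in $L^2_{x,t}$. The contraction principle gives local existence and uniqueness. The iteration preserves fields parallel to $\mathbf e_1$ when the data are of this form.

Testing with $y+\Delta^2y$, and using the norm $\|y\|_{H^2}^2=\|y\|_{L^2}^2+\|\Delta y\|_{L^2}^2$, we get
\[
\frac d{dt}\|y\|_{H^2}^2+\|\Delta^2y\|_{L^2}^2\le C\big(1+\|b\|_{H^2}^2+\|y\|_{H^2}^2\big)\|y\|_{H^2}^2+C\|f\|_{L^2}^2 .
\]
Gr\"onwall's inequality gives the continuation statement. If $b=f=0$, the nonlinearity maps $H^n$ to $H^{n-1}$ for $n\ge2$. The semigroup maps $H^{n-1}$ to $H^{n+1}$ with norm $O(t^{-1/2})$. Smoothness for $t>0$ follows from Duhamel's formula by induction on $n$.
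\end{proof}

\subsection{A few Classical results}
\begin{lemma}[see \cite{HMW}]\label{lem:HMW}
Let $w>0$ be a weight on $\R$ whose $A_2$ constant $\sup_I|I|^{-2}\int_Iw\int_Iw^{-1}$ is finite, the supremum being over bounded intervals. Then the Hilbert transform is bounded on $L^2(w\,d\tau)$, with a bound depending only on an upper bound for that constant.
\end{lemma}

\begin{lemma}[see {\cite[Theorem 4.1]{Pi}}]\label{lem:net}
Let $f\in C^\infty(\R^n)$, $m\in\mathbb N$, and let $K\subset\R^n$ be compact. There are tanh networks with one hidden layer that converge to $f$ uniformly on $K$, together with all derivatives of order at most $m$.
\end{lemma}

\begin{thebibliography}{99}

\bibitem{Bo} Bourgain, J. (1993). Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations, I, II. \textit{Geom. Funct. Anal.} \textbf{3}, 107--156, 209--262.

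\bibitem{CS} Cheskidov, A., and Shvydkoy, R. (2010). The regularity of weak solutions of the 3D Navier-Stokes equations in $B^{-1}_{\infty,\infty}$. \textit{Arch. Ration. Mech. Anal.} \textbf{195}, 159--169.

\bibitem{DJM} De Ryck, T., Jagtap, A.D., and Mishra, S. (2024). Error estimates for physics-informed neural networks approximating the Navier-Stokes equations. \textit{IMA J. Numer. Anal.} \textbf{44}, 83--119.

\bibitem{HMW} Hunt, R., Muckenhoupt, B., and Wheeden, R. (1973). Weighted norm inequalities for the conjugate function and Hilbert transform. \textit{Trans. Amer. Math. Soc.} \textbf{176}, 227--251.

\bibitem{KPV} Kenig, C.E., Ponce, G., and Vega, L. (1996). A bilinear estimate with applications to the KdV equation. \textit{J. Amer. Math. Soc.} \textbf{9}, 573--603.

\bibitem{KSCL} Ko, G., Son, S.-J., Cho, S.Y., and Lee, M.-S. (2026). A theory-guided weighted $L^2$ loss for solving the BGK model via physics-informed neural networks. \textit{arXiv preprint} arXiv:2604.04971.

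\bibitem{KS} Kozono, H., and Shimada, Y. (2004). Bilinear estimates in homogeneous Triebel-Lizorkin spaces and the Navier-Stokes equations. \textit{Math. Nachr.} \textbf{276}, 63--74.

\bibitem{KT} Kuramoto, Y., and Tsuzuki, T. (1975). On the formation of dissipative structures in reaction-diffusion systems. \textit{Prog. Theor. Phys.} \textbf{54}, 687--699.

\bibitem{LM} Larios, A., and Martinez, V.R. (2024). Remarks on the stabilization of large-scale growth in the 2D Kuramoto-Sivashinsky equation. \textit{arXiv preprint} arXiv:2401.04888.

\bibitem{LRY} Larios, A., Rahman, M.M., and Yamazaki, K. (2022). Regularity criteria for the Kuramoto-Sivashinsky equation in dimensions two and three. \textit{J. Nonlinear Sci.} \textbf{32}; arXiv:2112.07634.

\bibitem{Le} Leray, J. (1934). Sur le mouvement d'un liquide visqueux emplissant l'espace. \textit{Acta Math.} \textbf{63}, 193--248.

\bibitem{MM} Mishra, S., and Molinaro, R. (2023). Estimates on the generalization error of physics-informed neural networks for approximating PDEs. \textit{IMA J. Numer. Anal.} \textbf{43}, 1--43.

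\bibitem{Mo} Montgomery-Smith, S. (2005). Conditions implying regularity of the three dimensional Navier-Stokes equation. \textit{Appl. Math.} \textbf{50}, 451--464.

\bibitem{MZ} M\"uller, J., and Zeinhofer, M. (2021). Notes on exact boundary values in residual minimisation. \textit{arXiv preprint} arXiv:2105.02550.

\bibitem{Pi} Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. \textit{Acta Numer.} \textbf{8}, 143--195.

\bibitem{RV} Rahman, M.M., and Verma, D. (2025). Regularity and error estimates in physics-informed neural networks for the Kuramoto-Sivashinsky equation. \textit{arXiv preprint} arXiv:2511.09728.

\bibitem{RPK} Raissi, M., Perdikaris, P., and Karniadakis, G.E. (2019). Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \textit{J. Comput. Phys.} \textbf{378}, 686--707.

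\bibitem{Si} Sivashinsky, G.I. (1977). Nonlinear analysis of hydrodynamic instability in laminar flames. I. Derivation of basic equations. \textit{Acta Astronaut.} \textbf{4}, 1177--1206.

\bibitem{WLHW} Wang, C., Li, S., He, D., and Wang, L. (2022). Is $L^2$ physics-informed loss always suitable for training physics-informed neural network? \textit{Adv. Neural Inf. Process. Syst.} \textbf{35}.

\bibitem{ZMM} Zeinhofer, M., Masri, R., and Mardal, K.-A. (2023). A unified framework for the error analysis of physics-informed neural networks. \textit{arXiv preprint} arXiv:2311.00529.

\end{thebibliography}
\end{document}
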